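# FINITE TERMINATION OF RESTARTED SELECTIVE INERTIAL BLOCK-ITERATIVE SCHEMES AND APPLICATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract** *We show that an inertial term, reset to zero infinitely often, can make a fixed point iteration stop at an exact solution. The setting is a finite family of quasi-nonexpansive mappings in a Hilbert space, each with a linear error bound, whose common fixed point set has an interior point. A restarted selective inertial sequence that converges strongly to a common fixed point is eventually constant if an explicit gain of its parameters reaches, infinitely often, a threshold quadratic in a condition number of that set. For unrelaxed projections the threshold is sharp up to an absolute factor. We give parameter rules under which no convergence assumption is needed. In particular, FISTA with sufficiently long restart periods terminates on every convex composite problem with quadratic growth whose solution set has an interior point, within a number of periods independent of the dimension. An application gives a strongly convergent steepest-descent method whose outer iterates are all feasible.*

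Key words: Quasi-nonexpansive mapping · inertial method · restart · finite termination · variational inequality.

## 1. Introduction

Let $H$ be a real Hilbert space and let $T_i$, $i\in L:=\{1,\dots,m\}$, be quasi-nonexpansive mappings on $H$ with fixed point sets $C_i$. We study the problem of finding a point of $C:=\cap_{i\in L}C_i$, and the variational inequality

$$p_*\in C,\qquad \langle Fp_*,c-p_*\rangle\ge0\quad\forall c\in C,\tag{1.1}$$

where $F$ is $\eta$-strongly monotone and $l$-Lipschitz continuous.

Yamada [20] solved (1.1) for nonexpansive mappings by the hybrid steepest-descent method. Anh [1] combined that method with a block-iterative sweep, which selects in each block the mapping with the largest residual, and with the inertial term

$$u^k=x^k+\theta_k(x^k-x^{k-1}).$$

As in Maingé [13], the basic scheme of [1] is analysed under the conditions

(c1) $0\le\theta_k\le\theta<1$,

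(c2) $\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty$.

The experiments in [1] favour inertia, but the theorems give the same conclusions with and without it. We ask whether inertia can change the kind of convergence, from asymptotic to finite.

When $C$ has an interior point, finite termination is usually obtained by overshooting the current constraint. Motzkin and Schoenberg [14] used reflections for linear inequalities, and Goffin [8] used relaxation parameters close to 2. For convex constraints one adds a prescribed length to each step; see Polyak [18], Bauschke et al. [5], and Bauschke and Tung [4]. Kolobov, Reich and Zalas [12] showed that, under regularity assumptions, these lengths need only decay more slowly than every geometric sequence.

For Nesterov's method [16] and FISTA [6], restarting is known to give linear convergence under quadratic growth [7, 15]. An interior point of the solution set is known to give strong convergence of the associated dynamics [3]. To our knowledge, finite termination of the restarted methods has not been proved before.

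In this paper a *restart* is an index with $\theta_k=0$. We attach to the parameters a number $\Lambda_k$, the gain, defined in (3.4). Suppose that $C$ contains a ball $B(p,r)$, that each $T_i$ has a linear error bound with constant $\nu$, and that a sequence with infinitely many restarts converges to a point of $C$ within distance $\kappa r$ of $p$, where $\kappa\ge1$. We prove that the sequence is eventually constant if

$$\Lambda_k\ge16\kappa^2/\nu\quad\text{for infinitely many }k.$$

For unrelaxed projections $\nu=1$, and termination fails on a pair of half-planes when $\sup_k\Lambda_k\le\kappa^2/32-1/2$. Condition (c1) bounds the gain, so it is an obstruction to termination.

Still assuming an interior point, we obtain three consequences that need no convergence hypothesis.

- The inertial rule of [1], with a different cap on $\theta_k$, terminates for linearly regular mappings. A second rule terminates for arbitrary quasi-nonexpansive mappings.
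- Selective projections with one universal sequence of parameters, and no overrelaxation, terminate within a number of iterations independent of $m$ and of the dimension.
- Under quadratic growth, restarted FISTA terminates after $O(\kappa^2\log 2\kappa)$ sufficiently long periods, where now $\|x^0-p\|\le\kappa r$.

Section 2 collects the tools. Section 3 contains the scheme and the termination theorems. Section 4 treats (1.1) and compares our bounds with what is possible.

## 2. Preliminaries

We write $B(p,r)$ for the closed ball, $P_D$ for the metric projection onto a closed convex set $D$, and

$$d(x):=\max_{i\in L}\operatorname{dist}(x,C_i).$$

We use the following terms.

- $T$ is *quasi-nonexpansive* if $\mathrm{Fix}(T)\ne\emptyset$ and $\|Tx-c\|\le\|x-c\|$ for all $x\in H$ and $c\in\mathrm{Fix}(T)$. The set $\mathrm{Fix}(T)$ is then closed and convex.
- $T$ is *$\nu$-regular* on a set $D$, where $0<\nu\le1$, if $\|x-Tx\|\ge\nu\operatorname{dist}(x,\mathrm{Fix}(T))$ for all $x\in D$.
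- $T$ is *linearly regular* if on each bounded set it is $\nu$-regular for some $\nu$.

Projections are $1$-regular on $H$. The mappings $(I+P_D)/2$ used in the experiments of [1] are $\frac12$-regular on $H$.

**Lemma 2.1** *Let $T$ be quasi-nonexpansive and let $e=y-Ty$. Then $\langle e,c-y\rangle\le0$ for every $c\in\mathrm{Fix}(T)$. If $B(p,r)\subset\mathrm{Fix}(T)$, then*

$$\langle e,y-p\rangle\ge r\|e\|,\qquad\|Ty-p\|^2\le\|y-p\|^2-2r\|e\|.$$

*Proof.* Quasi-nonexpansiveness means that $\|e\|^2\le2\langle e,y-c\rangle$. For $e\neq0$, the choice $c=p+re/\|e\|$ gives the two displayed inequalities. □

**Lemma 2.2** (see [10]) *If $B(p,r)\subset C$, then $\operatorname{dist}(x,C)\le\|x-p\|\,d(x)/r$.*

*Proof.* Let $\delta=d(x)>0$. For every $i$,

$$\frac{rx+\delta p}{r+\delta}=\frac r{r+\delta}P_{C_i}x+\frac\delta{r+\delta}\Big(p+\frac r\delta(x-P_{C_i}x)\Big)\in C_i.$$

The distance from this point to $x$ is $\delta\|x-p\|/(r+\delta)$. □

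**Lemma 2.3** ([6]) *Let $f$ be convex with an $\ell$-Lipschitz gradient and let $\psi$ be proper, convex and lower semicontinuous. Put $\Phi=f+\psi$ and $T=\operatorname{prox}_{\psi/\ell}(I-\ell^{-1}\nabla f)$. Then $\mathrm{Fix}(T)=\arg\min\Phi$, and for all $u,x\in H$, with $g=u-Tu$,*

$$2\langle g,u-x\rangle\ge\|g\|^2+\tfrac2\ell\big(\Phi(Tu)-\Phi(x)\big).$$

**Lemma 2.4** ([19]) *If $a_n\ge0$ and $a_{n+1}\le(1-\beta_n)a_n+\beta_nc_n$, where $\beta_n\in(0,1)$, $\sum\beta_n=\infty$ and $c_n\to0$, then $a_n\to0$.*

## 3. Main results

From now on we assume that $B(p,r)\subset C$ for some $r>0$. The scheme does not use $p$ or $r$.

**Main scheme:**

St.0 Choose $x^{-1},x^0\in H$ and an integer $s\ge1$. Set $k:=0$.

St.1 Choose $\theta_k\in[0,1]$ and put $u^k=x^k+\theta_k(x^k-x^{k-1})$.

St.2 Cover $L$ by nonempty blocks $L^k_1,\dots,L^k_s$. Put $y^{k,0}=u^k$. For $t=1,\dots,s$, put $y^{k,t}=T_iy^{k,t-1}$, where $i\in L^k_t$ maximizes $\|T_iy^{k,t-1}-y^{k,t-1}\|$.

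St.3 Choose $\lambda_k\in(0,1]$, put $x^{k+1}=u^k+\lambda_k(y^{k,s}-u^k)$, increase $k$ and return to St.1.

For $\lambda_k=1$ this is the basic iteration of [1] with $\alpha_k=1$. We say that the scheme *terminates* if $x^k$ is eventually constant and equal to a point of $C$.

Call the vectors $e^{k,t}=y^{k,t-1}-y^{k,t}$ the *corrections* of iteration $k$, and put

$$\sigma_k=\sum_t\|e^{k,t}\|,\qquad g^k=u^k-x^{k+1}=\lambda_k\sum_te^{k,t},\qquad v^k=x^{k-1}-x^k.$$

Then

$$v^{k+1}=\theta_kv^k+g^k,\tag{3.1}$$

$$\|y^{k,t}-c\|\le\|u^k-c\|,\qquad\|x^{k+1}-c\|\le\|u^k-c\|\quad(c\in C).\tag{3.2}$$

Suppose that every $T_i$ is $\nu$-regular on a ball centred at $p$ that contains $u^k$. For $i\in L^k_t$, the selection rule gives $\operatorname{dist}(y^{k,t-1},C_i)\le\|e^{k,t}\|/\nu$. The triangle inequality then yields

$$\nu\,d(u^k)\le\sigma_k.\tag{3.3}$$

Define the *gain* $\Lambda_k$ by $b_{-1}=0$ and

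$$b_k=\lambda_k+\theta_kb_{k-1},\qquad E_k=\sum_{n>k}\theta_{k+1}\cdots\theta_n,\qquad\Lambda_k=b_kE_k.\tag{3.4}$$

**Remarks**

1. At a restart $k$ we have $\sigma_k=0$ if and only if $x^k\in C$, and the sequence is then constant from $k$ on. So termination can be detected.

2. The number $b_k$ is the speed produced by corrections of unit size in a fixed direction, and $E_k$ is the distance then covered per unit of speed with no further correction. The sums $1+E_k$ appear in Attouch and Cabot [2]. The product $b_kE_k$ is a discrete form of the quantity in Hille's oscillation criterion [11].

**Theorem 3.1** *Let a sequence generated by the main scheme have infinitely many restarts and converge strongly to $\bar x\in C$. Let $\kappa\ge1$ satisfy $\|\bar x-p\|\le\kappa r$, and let every $T_i$ be $\nu$-regular on a ball centred at $p$ that contains $\{u^k\}$.*

(a) *If $\Lambda_k\ge16\kappa^2/\nu$ for infinitely many $k$, then the scheme terminates.*

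(b) *If $\inf_k\lambda_k>0$, then $\{x^k\}$ converges R-linearly, whatever the gain.*

A large gain makes the sequence travel far from a point that is almost feasible. After a later restart, once the sequence is much closer to its limit, no correction can have a substantial component along that displacement. The interior ball limits the number of such displacements. The next lemma makes this precise.

Under the hypotheses of the theorem, $u^k\to\bar x$. Fix a restart $k_0$ such that $\|u^k-\bar x\|\le r/2$ for all $k\ge k_0$, and put

$$a=\frac2r(\bar x-p),\qquad h_k=\langle a,u^k-\bar x\rangle.$$

Note that $\|a\|\le2\kappa$. Call an index $k\ge k_0$ *marked* if $h_k>0$ and $d(u^k)\le h_k/(16\kappa^2)$.

**Lemma 3.2** *Under the hypotheses of Theorem 3.1, the following hold for indices $\ge k_0$.*

(i) *$\|u^k-\bar x\|\le h_k\le2\kappa\|u^k-\bar x\|$ and $h_{k+1}\le h_k-\nu\lambda_kd(u^k)$.*

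(ii) *Let $h_k>0$ and $\Lambda_k\ge16\kappa^2/\nu$, and let $j$ be the last restart with $j\le k$. Then $[j,k]$ contains a marked index.*

(iii) *Let $k_1<\dots<k_M$ be marked. Suppose that for each $i<M$ there is a restart $j\in(k_i,k_{i+1}]$ with $h_j\le h_{k_i}/(16\kappa^2)$. Then $M\le8\kappa^2$.*

*Proof.* Let $e$ be a correction made at a point $y$ in an iteration $k\ge k_0$. By (3.2), $\|y-\bar x\|\le r/2$, so Lemma 2.1 gives $\langle e,\bar x-p\rangle\ge r\|e\|/2$. Thus $e$ lies in the closed convex cone

$$K=\{w:\|w\|\le\langle a,w\rangle\}.$$

For a restart $j\ge k_0$, let $K_j\subset K$ be the closed convex cone generated by the corrections of the iterations $k\ge j$. Since $\theta_j=0$, (3.1) shows that $v^{k+1}\in K_j$ for $k\ge j$. Consequently,

$$u^k-\bar x=g^k+\sum_{n>k}v^{n+1}\in K_j\qquad(k\ge j).\tag{3.5}$$

By (3.3) we also have

$$\langle a,g^k\rangle\ge\lambda_k\sigma_k\ge\nu\lambda_kd(u^k).\tag{3.6}$$

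(i) The first assertion follows from (3.5) and $\|a\|\le 2\kappa$. The second follows from (3.6), because $u^k-u^{k+1}=g^k+\theta_{k+1}v^{k+1}$.

(ii) For $n>k$, (3.1) gives $\langle a,v^{n+1}\rangle\ge\theta_{k+1}\cdots\theta_n\langle a,v^{k+1}\rangle$. Hence $h_k\ge E_k\langle a,v^{k+1}\rangle$ by (3.5). Let $i\in[j,k]$ minimize $d(u^i)$. By (3.1), (3.4) and (3.6), $\langle a,v^{k+1}\rangle\ge\nu b_kd(u^i)$. Therefore

$$h_i\ge h_k\ge\nu\Lambda_kd(u^i)\ge16\kappa^2d(u^i),$$

and $i$ is marked.

(iii) Put $w_i=(u^{k_i}-\bar x)/h_{k_i}$, so that $\|w_i\|\le1$ and $\langle a,w_i\rangle=1$. Fix $i<M$ and the corresponding restart $j$. Let $e=y-Ty$ be a correction of an iteration $\ge j$, where $T$ is the selected mapping. Let $c$ be the projection of $u^{k_i}$ onto $\mathrm{Fix}(T)$. By (3.2) and (i), $\|y-\bar x\|\le h_j$. Lemma 2.1 gives

$$\begin{aligned}\langle e,u^{k_i}-\bar x\rangle&=\langle e,u^{k_i}-c\rangle+\langle e,c-y\rangle+\langle e,y-\bar x\rangle\\&\le\|e\|\big(d(u^{k_i})+h_j\big)\le\frac{h_{k_i}}{8\kappa^2}\langle a,e\rangle.\end{aligned}$$

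The resulting inequality $\langle e,w_i\rangle\le\langle a,e\rangle/(8\kappa^2)$ is linear in $e$, so it holds on all of $K_j$. By (3.5), $w_n\in K_j$ for $n>i$. Hence $\langle w_n,w_i\rangle\le1/(8\kappa^2)$ whenever $n\ne i$. We finish with a count of the kind used in Novikoff's perceptron bound [17]:

$$M^2=\Big\langle a,\sum_iw_i\Big\rangle^2\le4\kappa^2\Big\|\sum_iw_i\Big\|^2\le4\kappa^2M+\frac{M^2}2.$$

Thus $M\le8\kappa^2$. □

*Proof of Theorem 3.1.* If $h_k=0$ for some $k\ge k_0$, the scheme terminates by (i) and (3.2), and both assertions hold.

Suppose that $h_k>0$ for all $k\ge k_0$. We have $h_k\to0$, and there are infinitely many restarts. So infinitely many marked indices would yield arbitrarily long chains as in (iii), which is impossible. Hence only finitely many indices are marked. By (ii), $\Lambda_k<16\kappa^2/\nu$ for all large $k$, which proves (a).

For large $k$ we also have $d(u^k)>h_k/(16\kappa^2)$, so (i) gives

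$$h_{k+1}\le\Big(1-\frac{\nu\lambda_k}{16\kappa^2}\Big)h_k.$$

Since $\|x^{k+1}-\bar x\|\le h_k$, this proves (b). □

The order $\kappa^2$ cannot be lowered, whatever the pattern of the inertial parameters. The proof adapts the Riccati argument behind Hille's criterion.

**Theorem 3.3** *Let $\kappa\ge4$, $\varphi=\arcsin(1/\kappa)$ and*

$$C_{1,2}=\{(\xi,\zeta)\in\mathbb R^2:\xi\sin\varphi\pm\zeta\cos\varphi\le0\}.$$

*Run the main scheme with $T_i=P_{C_i}$, $s=1$, $\lambda_k=1$ and $x^{-1}=x^0=(1,0)$. If $\sup_k\Lambda_k\le\kappa^2/32-1/2$, then $x^k\to0$, but no $x^k$ and no $u^k$ belongs to $C$.*

Here $B(p,r)\subset C$ for $p=(-1,0)$ and $r=1/\kappa$, and the limit is at distance $\kappa r$ from $p$.

*Proof.* Put $\varepsilon=4/\kappa^2$, $\Gamma_k=1+E_k$ and $\rho_k=\varepsilon b_k+1/(4\Gamma_k)$. We have $b_0=1$, and $b_k\le1+\Lambda_{k-1}$ for $k\ge1$ because $\theta_k\le E_{k-1}$. Hence $b_k\Gamma_k\le\kappa^2/16$ and $\rho_k\le1/(2\Gamma_k)\le1/2$. The identity $\Gamma_{k-1}=1+\theta_k\Gamma_k$ gives

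$$\theta_k\rho_{k-1}+\varepsilon=\rho_k-\frac1{4\Gamma_{k-1}\Gamma_k}\le\rho_k(1-\rho_{k-1})\qquad(k\ge1).\tag{3.7}$$

Write $x^k=(\xi_k,\zeta_k)$. We prove by induction that

$$0\le\xi_k-\xi_{k+1}\le\rho_k\xi_k,\qquad|\zeta_{k+1}|=\xi_{k+1}\tan\varphi.\tag{3.8}$$

Assume (3.8) for all smaller indices. Then $u^k=(\xi,\zeta)$ satisfies $\xi\le\xi_k\le\xi_{k-1}$ and $|\zeta|\le3\xi_{k-1}\tan\varphi$. Thus

$$d(u^k)=\max\{0,\xi\sin\varphi+|\zeta|\cos\varphi\}\le4\xi_{k-1}\sin\varphi.$$

Moreover,

$$\xi_k-\xi_{k+1}=\theta_k(\xi_{k-1}-\xi_k)+d(u^k)\sin\varphi\ge0.$$

For $k=0$ this is at most $\varepsilon\le\rho_0\xi_0$. For $k\ge1$, (3.7) bounds it by $\rho_k(1-\rho_{k-1})\xi_{k-1}\le\rho_k\xi_k$.

It follows that $\xi\ge\xi_{k+1}>0$. Points of $C$ have a nonpositive first coordinate, so $u^k,x^{k+1}\notin C$. In particular, $x^{k+1}$ lies on one of the two boundary lines, which completes the induction. Finally, $\xi_{k+1}\le\xi\cos^2\varphi\le\xi_k\cos^2\varphi$, so $x^k\to0$. □

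**Remarks**

3. Under (c1), $\Lambda_k\le\theta/(1-\theta)^2$. So for each $\theta<1$ there are two half-planes on which the scheme of Theorem 3.3 never becomes feasible, however $\theta_k\in[0,\theta]$ is chosen.

4. Restarts cannot be omitted from Theorem 3.1(a). Let $m=1$, let $T_1$ be the projection onto the unit disc, and take $\lambda_k=1$ and $\theta_k=(k+1)/(k+4)$. Let $x^{-1},x^0$ be linearly independent unit vectors. Then $\Lambda_k\to\infty$, and $\{x^k\}$ converges because $\|v^{k+1}\|\le\theta_k\|v^k\|$. However, consecutive iterates remain linearly independent unit vectors.

We next give rules that need no convergence hypothesis. Rule (a) is essentially formula (4.4) of [1] with a variable cap, and it still satisfies (c2). Playing a linear rate against a slowly decaying sequence, as its proof does, is in the spirit of [12]. Rule (b) is an inertial counterpart of the divergent-series rules of [5, 18].

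**Theorem 3.4** *Let $\lambda_k=1$. In each of the following cases the main scheme terminates, for all starting points and all choices of blocks.*

(a) *Every $T_i$ is linearly regular and*

$$\theta_k=\min\Big\{\bar\theta_k,\frac1{(k+1)^2\|x^k-x^{k-1}\|}\Big\},$$

*where $1/0=\infty$, $\bar\theta_k=0$ if $k$ is a perfect square, and $\bar\theta_k=1$ otherwise.*

(b) *The $T_i$ are arbitrary quasi-nonexpansive mappings, and $\delta_n>0$ satisfy $\delta_n\to0$ and $\sum\delta_n=\infty$. We set $\theta_0=0$. If the last restart $j\le k$ is the $n$-th one, we set $\theta_{k+1}=1$ when*

$$S_k:=\sum_{i=j}^k(k+1-i)\sigma_i\le\delta_n,$$

*and $\theta_{k+1}=0$ otherwise.*

*Proof.* (a) Since $\|u^k-x^k\|\le(k+1)^{-2}$, (3.2) shows that $\{x^k\}$ and $\{u^k\}$ are bounded. Lemma 2.1 gives

$$2r\sigma_k\le\|u^k-p\|^2-\|x^{k+1}-p\|^2.\tag{3.9}$$

The differences $\|u^k-p\|^2-\|x^k-p\|^2$ are absolutely summable, so $\sum\sigma_k<\infty$. Hence $\{x^k\}$ has finite length, and its limit lies in $C$ by (3.3).

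By Theorem 3.1(b) the convergence is R-linear. Therefore $\theta_k=\bar\theta_k$ for all large $k$. The gain is then unbounded, and Theorem 3.1(a) applies.

(b) Let $j$ be the $n$-th restart, with $\delta_n\le r/4$, and suppose that there is a next restart $k+1$. By (3.1),

$$x^j-u^k=\sum_{i=j}^{k-1}(k+1-i)g^i.$$

Put $W=S_k-\sigma_k$. Then $\|x^j-u^k\|\le W\le2\delta_n$, since $W=0$ if $k=j$ and $W\le2S_{k-1}$ otherwise. For $j\le i<k$, the points $y^{i,t}$ lie within $S_i\le\delta_n$ of $x^j$. So Lemma 2.1 gives $\langle g^i,x^j-p\rangle\ge(r-\delta_n)\sigma_i$, and

$$\|u^k-p\|^2\le\|x^j-p\|^2-2(r-\delta_n)W+W^2\le\|x^j-p\|^2-rW.$$

With (3.9) and $S_k>\delta_n$, this yields $\|x^{k+1}-p\|^2\le\|x^j-p\|^2-r\delta_n$. Since $\sum\delta_n=\infty$, there is a last restart $j$. The sums $S_k$, $k\ge j$, are then bounded, which forces $\sigma_j=0$. Remark 1 completes the proof. □

We now turn to parameters fixed in advance and to explicit bounds. For $\kappa\ge1$ put

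$$q=\lceil3\log_2(4\kappa)\rceil,\qquad J(\kappa)=(q+1)\big(\lfloor8\kappa^2\rfloor+1\big)=O(\kappa^2\log2\kappa).$$

Given restarts $0=j_1<j_2<\cdots$, we call $[j_n,j_{n+1})$ the $n$-th *period*.

**Lemma 3.5** *Let $\|x^0-p\|\le\kappa r$ with $\kappa\ge1$, and let every $T_i$ be $\nu$-regular on $B(p,\kappa r)$. Assume that*

$$\|u^k-c\|\le\|x^{j_n}-c\|\qquad(c\in C,\ j_n\le k\le j_{n+1},\ n\ge1).\tag{3.10}$$

*Call the $n$-th period good if it contains an index with $\Lambda_k\ge16\kappa^2/\nu$ and $\operatorname{dist}(x^{j_{n+1}},C)\le\frac12\operatorname{dist}(x^{j_n},C)$. If there are infinitely many good periods, the scheme terminates by the end of the $J(\kappa)$-th one.*

*Proof.* Since $u^{j_n}=x^{j_n}$, (3.10) extends to all $k\ge j_n$. Thus $\{u^k\}\subset B(p,\kappa r)$, and $D_n:=\operatorname{dist}(x^{j_n},C)$ is nonincreasing and tends to zero. Taking $c=P_Cx^{j_n}$ and using (3.2), we see that $u^k$ and $x^k$ converge to a point $\bar x\in C\cap B(p,\kappa r)$, with

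$$\|u^k-\bar x\|\le2D_n\qquad(k\ge j_n).$$

We have $D_1\le\kappa r$ and $2^q\ge64\kappa^3$. So the restart that ends the $q$-th good period can serve as $k_0$ in Lemma 3.2.

Put $M=\lfloor8\kappa^2\rfloor+1$, and suppose that $h$ is positive at the restart that ends the $J(\kappa)$-th good period. By Lemma 3.2(i) and (ii), the good period with number $i(q+1)$ contains a marked index $k_i$, for $i=1,\dots,M$. For $i<M$, let $j_n$ end that period and let $j_{n'}$ end the $q$-th good period after it. Then $k_i<j_{n'}\le k_{i+1}$ and

$$h_{j_{n'}}\le4\kappa D_{n'}\le4\kappa2^{-q}D_n\le4\kappa2^{-q}h_{j_n}\le\frac{h_{k_i}}{16\kappa^2}.$$

This contradicts Lemma 3.2(iii). Hence $h$ vanishes at that restart, and the scheme has terminated. □

In the next two theorems the periods have prescribed lengths $N_n=j_{n+1}-j_n\ge1$, and we use the usual Nesterov coefficients

$$\theta_{j_n}=0,\qquad\theta_{j_n+k}=\frac{k-1}{k+2}\quad(1\le k<N_n).\tag{3.11}$$

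We record two facts about a period of length $N$ on which $\lambda_k=\lambda$ is constant. Shift the indices so that it starts at $0$.

First, $\theta_{k+1}\cdots\theta_n=\frac{k(k+1)(k+2)}{n(n+1)(n+2)}$ for $1\le k\le n<N$. Summation gives

$$b_k=\frac{\lambda(k+3)}4,\qquad E_k=\frac k2\Big(1-\frac{(k+1)(k+2)}{N(N+1)}\Big).$$

For $N\ge5$ and $k=\lfloor N/2\rfloor-1$, it follows that

$$\Lambda_k\ge\frac{\lambda k(k+3)}{16}\ge\frac{\lambda(N^2-9)}{64}\ge\frac{\lambda N^2}{100}.\tag{3.12}$$

Second, as in [6], put $\tau_k=(k+2)/2$, $z^0=x^0$ and $z^{k+1}=x^k+\tau_k(x^{k+1}-x^k)$. For $k<N$ we have $z^k=x^k+\tau_k(u^k-x^k)$ and $z^{k+1}=z^k-\tau_kg^k$. Hence

$$\begin{aligned}\|z^{k+1}-c\|^2-\|z^k-c\|^2={}&\tau_k^2\|g^k\|^2-2\tau_k\langle g^k,u^k-c\rangle\\&-2\tau_k(\tau_k-1)\langle g^k,u^k-x^k\rangle.\end{aligned}\tag{3.13}$$

The points $u^0,\dots,u^{N-1},x^N$ are convex combinations of $z^0,\dots,z^N$. So (3.10) holds as soon as $\|z^k-c\|\le\|x^0-c\|$ for all $k\le N$ and $c\in C$.

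The next theorem uses the selective technique in an essential way: the remotest projection gives a subgradient of the single convex function $d^2/2$. Momentum with steps of order $1/N$ for functions of this type was studied in [9].

**Theorem 3.6** *Let $T_i=P_{C_i}$ for closed convex sets $C_i$, let $s=1$, and let $\|x^0-p\|\le\kappa r$ with $\kappa\ge1$. Use (3.11), with $\lambda_k=1/(3N_n)$ in the $n$-th period. If infinitely many periods have length at least $4800\kappa^2$, the scheme terminates by the end of the $J(\kappa)$-th of them, at a point $\bar x$ such that*

$$\|\bar x-c\|\le\|x^0-c\|\qquad\forall c\in C.$$

*In particular, the choice $N_n=n$, which does not depend on the problem, gives termination within $O(\kappa^4\log^22\kappa)$ iterations, with an absolute constant.*

*Proof.* Consider one period of any length $N$, and put $d_k=d(u^k)$. We have $g^k=\lambda e$, where $e=u^k-P_{C_i}u^k$ for the selected $i$ and $\|e\|=d_k$. The projection inequality gives $\langle e,u^k-c\rangle\ge d_k^2$ for all $c\in C_i$. Applying it to $P_{C_i}x^k$, we get

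$$\langle e,u^k-x^k\rangle\ge d_k^2-d_k\,d(x^k).$$

For $c\in C$, the right side of (3.13) is therefore at most

$$-\lambda(2-\lambda)\tau_k^2d_k^2+2\lambda\tau_k(\tau_k-1)d_k\,d(x^k)\le-\lambda(1-\lambda)\tau_k^2d_k^2+\frac{\lambda k^2}4d(x^k)^2.$$

Since $d$ is $1$-Lipschitz, $d(x^{k+1})\le(1+\lambda)d_k$. For $k<N$ we have $\lambda(2k+3)\le1$, that is, $(k+1)(1+\lambda)\le(k+2)(1-\lambda)$. Hence

$$\tfrac14(k+1)^2d(x^{k+1})^2\le(1-\lambda)\tau_k^2d_k^2.$$

It follows that $\|z^k-c\|^2+\frac14\lambda k^2d(x^k)^2$ is nonincreasing for $0\le k\le N$. This proves (3.10), so all iterates lie in $B(p,\kappa r)$. With Lemma 2.2 it also gives

$$\operatorname{dist}(x^N,C)\le\kappa\,d(x^N)\le\kappa\sqrt{12/N}\,\operatorname{dist}(x^0,C).$$

If $N\ge4800\kappa^2$, the distance is at least halved, and (3.12) gives an index with $\Lambda_k\ge N/300\ge16\kappa^2$. Lemma 3.5 applies with $\nu=1$, and (3.10) gives the inequality for $\bar x$. For $N_n=n$, at most $4800\kappa^2+J(\kappa)$ periods are needed, and summing their lengths gives the last assertion. □

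With $m=s=1$, $\lambda_k=1$ and the mapping $T$ of Lemma 2.3, the main scheme with (3.11) is restarted FISTA.

**Theorem 3.7** *Let $\Phi=f+\psi$ be as in Lemma 2.3. Suppose that $C=\arg\min\Phi$ contains $B(p,r)$, that $\|x^0-p\|\le\kappa r$ with $\kappa\ge1$, and that for some $\omega\in(0,1]$*

$$\Phi(x)-\min\Phi\ge\frac{\omega\ell}2\operatorname{dist}(x,C)^2\qquad\forall x\in B(p,\kappa r).$$

*If infinitely many periods have length at least $80\kappa/\sqrt\omega$, restarted FISTA terminates at an exact minimizer by the end of the $J(\kappa)$-th of them. In particular, it terminates for every unbounded sequence of period lengths.*

*Proof.* Put $\phi=2(\Phi-\min\Phi)/\ell$. Lemma 2.3 gives

$$\|Tx-c\|^2+\phi(Tx)\le\|x-c\|^2\qquad(c\in C).$$

So $T$ is quasi-nonexpansive, and $(1+\omega)\operatorname{dist}(Tx,C)^2\le\operatorname{dist}(x,C)^2$ on $B(p,\kappa r)$. On that ball,

$$\|x-Tx\|\ge\big(1-(1+\omega)^{-1/2}\big)\operatorname{dist}(x,C)\ge\frac\omega4\operatorname{dist}(x,C).$$

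Thus we may take $\nu=\omega/4$.

Within a period, apply Lemma 2.3 to both inner products in (3.13). This gives the standard estimate

$$\|z^{k+1}-c\|^2+\tau_k^2\phi(x^{k+1})\le\|z^k-c\|^2+\tau_k(\tau_k-1)\phi(x^k),$$

where the last term is absent for $k=0$. Since $\tau_k(\tau_k-1)\le\tau_{k-1}^2$, we obtain (3.10) and

$$\operatorname{dist}(x^N,C)\le\frac2{\sqrt\omega\,(N+1)}\operatorname{dist}(x^0,C).$$

If $N\ge80\kappa/\sqrt\omega$, the distance is at least halved, and (3.12) gives an index with $\Lambda_k\ge64\kappa^2/\omega=16\kappa^2/\nu$. Lemma 3.5 completes the proof. □

## 4. Applications and comparison

In the networked system of [1], user $i$ has a closed convex capacity set $C_i$, and $F$ is the negative gradient of the total utility. The allocations computed there are guaranteed to be feasible only in the limit. If the capacity sets have a common interior point and each user can project onto its own set, every allocation can be made feasible.

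Let $Qx$ be the final point of the scheme of Theorem 3.6, with $N_n=n$, started at $x$.

**Theorem 4.1** *Let the closed convex sets $C_i$ have a common interior point, and let $F$ be $\eta$-strongly monotone and $l$-Lipschitz continuous. Let $t_n>0$, $t_n\to0$, $\sum t_n=\infty$ and $\mu_n\in[\eta/l^2,1/\eta]$. For any $x\in H$, define*

$$w^0=Qx,\qquad w^{n+1}=Q(w^n-t_n\mu_nFw^n).$$

*Then every $w^n$ lies in $C$, and $\{w^n\}$ converges strongly to the solution $p_*$ of (1.1). The number of inner iterations per outer step is bounded uniformly in $n$.*

The adaptive parameter of [1] lies in the stated interval, so $\eta$ and $l$ need not be known.

*Proof.* Feasibility follows from Theorem 3.6. Since $w^n\in C$, (1.1) gives $\langle Fw^n,w^n-p_*\rangle\ge\eta\|w^n-p_*\|^2$. With $\gamma_n=t_n\mu_n$, Theorem 3.6 yields

$$\begin{aligned}\|w^{n+1}-p_*\|^2&\le\|w^n-\gamma_nFw^n-p_*\|^2\\&\le(1-2\eta\gamma_n+2l^2\gamma_n^2)\|w^n-p_*\|^2+2\gamma_n^2\|Fp_*\|^2.\end{aligned}$$

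For large $n$ the first factor is at most $1-\eta\gamma_n$, so $w^n\to p_*$ by Lemma 2.4. The points to which $Q$ is applied form a bounded set. One value of $\kappa$ in Theorem 3.6 therefore serves for all of them. □

Theorem 3.7 covers two familiar feasibility methods, for which quadratic growth is automatic.

- Take $f=\frac1{2m}\sum_i\operatorname{dist}(\cdot,C_i)^2$ and $\psi=0$. Then $T=\frac1m\sum_iP_{C_i}$, and Lemma 2.2 gives $\omega=1/(m\kappa^2)$. Accelerated simultaneous projections thus terminate if restarted with period at least $80\sqrt m\,\kappa^2$.
- Let $V$ be a closed affine subspace and $D$ a closed convex set with $B(p,r)\subset D$ and $p\in V$. Work in $V$, with $x^0\in V$ and $f=\frac12\operatorname{dist}(\cdot,D)^2$. Then $T=P_VP_D$, and the proof of Lemma 2.2 gives $\omega=1/\kappa^2$. Accelerated alternating projections thus terminate if restarted with period at least $80\kappa^2$. This includes strictly feasible linear matrix inequalities.

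We do not claim that our iteration counts are optimal. If $r$ is known, overshooting each projection by $r$ finds a feasible point within $\kappa^2$ corrections, by the classical argument in [18]. No choice of inertia can improve on that order, as the following chain example shows.

**Proposition 4.2** *For each $n\ge1$ there are two polyhedra in $\mathbb R^n$ whose intersection contains a ball $B(p,r)$ with $\kappa^2:=\|p\|^2/r^2=5n$, and which have the following property. Every method that starts at $0$ and forms only linear combinations and projections onto the two sets needs at least $\kappa^2/5$ projections to reach their intersection.*

*Proof.* Consider the inequalities $\xi_j\ge\xi_{j-1}/2$, $j=1,\dots,n$, with $\xi_0:=1$. Let $C_1$ be defined by those with odd $j$ and $C_2$ by those with even $j$. Both sets contain the ball with centre $p=(1,\dots,1)$ and radius $r=1/\sqrt5$.

The inequalities of each set involve disjoint groups of coordinates. So each projection maps vectors supported on the first $k$ coordinates to vectors supported on the first $k+1$. Every feasible point has $\xi_n\ge2^{-n}$, so at least $n$ projections are needed. □

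## 5. Conclusion

For linearly regular quasi-nonexpansive mappings whose common fixed point set has an interior point, restarted inertia with a large enough gain turns strong convergence to a solution into finite termination. For unrelaxed projections the gain needed in the worst case is of order $\kappa^2$, which condition (c1) cannot supply for all problems. The same argument shows that restarted FISTA with long periods terminates under quadratic growth when the solution set has an interior point, and it yields a steepest-descent method for (1.1) with feasible outer iterates. The gap between the bound $O(\kappa^4\log^22\kappa)$ of Theorem 3.6 and the lower bound $\kappa^2/5$ remains open.

## References

[1] N.T.Q. Anh, Selective inertial block-iterative schemes for a class of variational inequalities and applications, East-West J. Math. 25(1) (2024) 61-78.

[2] H. Attouch, A. Cabot, Convergence rates of inertial forward-backward algorithms, SIAM J. Optim. 28 (2018) 849-874.

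[3] H. Attouch, Z. Chbani, J. Peypouquet, P. Redont, Fast convergence of inertial dynamics and algorithms with asymptotic vanishing viscosity, Math. Program. 168 (2018) 123-175.

[4] H.H. Bauschke, T.T. Tung, Finite convergence of a generalized perceptron algorithm, arXiv:2604.22265.

[5] H.H. Bauschke, C. Wang, X. Wang, J. Xu, On the finite convergence of a projected cutter method, J. Optim. Theory Appl. 165 (2015) 901-916.

[6] A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, SIAM J. Imaging Sci. 2 (2009) 183-202.

[7] O. Fercoq, Z. Qu, Adaptive restart of accelerated gradient methods under local quadratic growth condition, IMA J. Numer. Anal. 39 (2019) 2069-2095.

[8] J.L. Goffin, The relaxation method for solving systems of linear inequalities, Math. Oper. Res. 5 (1980) 388-414.

[9] B. Goujaud, A. Taylor, A. Dieuleveut, Optimal first-order methods for convex functions with a quadratic upper bound, arXiv:2205.15033.

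[10] L.G. Gubin, B.T. Polyak, E.V. Raik, The method of projections for finding the common point of convex sets, USSR Comput. Math. Math. Phys. 7(6) (1967) 1-24.

[11] E. Hille, Non-oscillation theorems, Trans. Amer. Math. Soc. 64 (1948) 234-252.

[12] V.I. Kolobov, S. Reich, R. Zalas, Finitely convergent iterative methods with overrelaxations revisited, arXiv:2102.00471.

[13] P.E. Maingé, Convergence theorems for inertial KM-type algorithms, J. Comput. Appl. Math. 219 (2008) 223-236.

[14] T.S. Motzkin, I.J. Schoenberg, The relaxation method for linear inequalities, Canad. J. Math. 6 (1954) 393-404.

[15] I. Necoara, Yu. Nesterov, F. Glineur, Linear convergence of first order methods for non-strongly convex optimization, Math. Program. 175 (2019) 69-107.

[16] Yu. Nesterov, A method of solving a convex programming problem with convergence rate $O(1/k^2)$, Soviet Math. Dokl. 27 (1983) 372-376.

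[17] A.B.J. Novikoff, On convergence proofs on perceptrons, Proc. Sympos. Math. Theory of Automata 12 (1962) 615-622.

[18] B.T. Polyak, Random algorithms for solving convex inequalities, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications* (D. Butnariu, Y. Censor, S. Reich, Eds.), North-Holland, Amsterdam (2001) 409-422.

[19] H.K. Xu, An iterative approach to quadratic optimization, J. Optim. Theory Appl. 116 (2003) 659-678.

[20] I. Yamada, The hybrid steepest descent method for the variational inequality problem over the intersection of fixed point sets of nonexpansive mappings, in the volume cited in [18], 473-504.
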